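\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}_2}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}

\title{On maxisets of nonparametric tests without ortho-symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among convex ortho-symmetric sets, Besov bodies of a certain smoothness
$s=s(r)$ are the largest on which quadratic, kernel-based, $\chi^2$ and
Cram\'er--von Mises tests are consistent at the $\LL$-rate $n^{-r}$,
$0<r<1/2$. Their Kolmogorov widths have order $k^{-s}$. We find how large the
widths can be if the set is only bounded, convex and center-symmetric. For
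$s>1/2$ the exact order is $k^{1/2-s}$. For the first three kinds of tests the
answer is $\exp\{-\gamma\sqrt{\log k}\}$ if $s=1/2$, and $(\log k)^{-s-\gamma}$
if $s<1/2$: every set obeys the bound with some $\gamma>0$, and no fixed
$\gamma>0$ serves for all sets. For Cram\'er--von Mises tests the exact orders in
these two cases are $(\log k)^{-3/4}$ and $(\log k)^{-s}$. For quadratic and
kernel-based tests in Gaussian white noise we also show that none of these sets
spans a maximal space.
\end{abstract}

\section{Introduction}

A test of the hypothesis $f=0$ cannot detect all functions with a given small
$\LL$-norm. One therefore assumes that the signal, or the deviation of a density
from the uniform one, lies in a known set $U$. Ermakov \cite{er18} asked how weak
this assumption can be, and obtained two results (see also \cite{er20,er23}).

First, in Gaussian white noise a bounded convex center-symmetric set $U$ allows
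uniformly consistent testing at some rate exactly when it is relatively compact.
In terms of Kolmogorov widths this means that $d_k(U)\to0$. Second, for four
classical kinds of tests and a prescribed rate $n^{-r}$, the largest sets, or
maxisets, are Besov bodies, for which $d_k(U)\asymp k^{-s}$. Here
\begin{equation}\label{s}
s=\frac{r}{2-4r}\ \ \text{for quadratic, kernel-based and $\chi^2$ tests},\qquad
s=\frac{2r}{1-2r}\ \ \text{for Cram\'er--von Mises tests}.
\end{equation}
In the second result the competing sets must be ortho-symmetric, that is, invariant
under all changes of signs of Fourier coefficients. Subsection 2.4 of \cite{er18}
offers a definition of maxisets that avoids this requirement. It is based on
successive finite-dimensional approximations of $U$, and it does not compare $U$
with larger convex sets.

We study the second problem under the assumptions of the first. Call a closed
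bounded convex center-symmetric set \emph{admissible} if the given tests are
consistent on it at the rate $n^{-r}$.

\smallskip
\emph{How much smoothness does consistency at the rate $n^{-r}$ require?}

\smallskip
Widths measure smoothness without reference to a basis. The table gives their
slowest possible decay over admissible sets (Theorems \ref{tq} and \ref{tc}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $s>1/2$ & $s=1/2$ & $s<1/2$\\ \hline
ortho-symmetric sets, all four kinds \cite{er18} & $k^{-s}$ & $k^{-1/2}$ & $k^{-s}$\\
quadratic, kernel-based, $\chi^2$ & $k^{1/2-s}$ & $\exp\{-\gamma\sqrt{\log k}\}$ & $(\log k)^{-s-\gamma}$\\
Cram\'er--von Mises & $k^{1/2-s}$ & $(\log k)^{-3/4}$ & $(\log k)^{-s}$
\end{tabular}
\end{center}
The number $\gamma$ depends on the set. It is always positive and can be
arbitrarily small. Thus for $s>1/2$ ortho-symmetry is worth exactly half a
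derivative. For $s\le1/2$ the classical tests, with no modification, keep a
polynomial rate on convex sets that lie in no Besov body of positive smoothness in
any orthonormal basis. In this range Cram\'er--von Mises tests also differ from the
other three kinds, although the maxisets of \cite{er18} have the same form.

\smallskip
\emph{How far can a Besov body itself be enlarged, and is there a largest set?}

\smallskip
We answer this for quadratic and kernel-based tests in white noise. An admissible
set containing a Besov body has widths $O(k^{-\sigma})$ for some $\sigma>0$ with
$\sigma\ge s-1/2$, and nothing more can be said about $\sigma$
(Theorem \ref{tb}). Every admissible set lies in another one with strictly larger
linear span (Theorem \ref{tm}).

\smallskip
\emph{Would other tests allow wider sets?}

\smallskip
In white noise with $r>1/3$, that is $s>1/2$, they would not. The bound
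$k^{1/2-s}$ then holds for arbitrary tests (Theorem \ref{ta}). We do not treat
arbitrary tests for $r\le1/3$.

Widths are known to govern separation rates for ellipsoids (Wei and Wainwright
\cite{ww}) and for quadratically convex ortho-symmetric sets (Li and Neykov
\cite{ln}). Jia and Polyanskiy \cite{jp} compare testing and estimation on general
convex ortho-symmetric sets. Bodies of $\ell_p$ type with $p<2$ can be wider than
ellipsoids having the same separation rate \cite{ls,ba,is}. For instance, the rate
of Lepski and Spokoiny \cite{ls} for $p=1$ corresponds to widths $k^{1/4-s}$. Such
bodies are ortho-symmetric, so the four tests above cannot attain their rates.
A different notion of maxisets for tests is studied in \cite{au}.

The upper bound $k^{1/2-s}$ is a form of the classical comparison of widths that
goes back to Mityagin and Henkin \cite{mh}. The upper bound $(\log k)^{-s}$ comes
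from a standard volume estimate. The building block of our examples is the
phenomenon discovered by Kashin \cite{ka} and sharpened by Garnaev and Gluskin
\cite{gg}, in the stable form familiar from compressed sensing \cite{crt}. To our
knowledge, the other three upper bounds and all the matching examples are new.

Section \ref{sec2} contains the definitions. Section \ref{sec3} reduces
admissibility to two inequalities. The main results are stated in sections
\ref{sec4} and \ref{sec5}, and the proofs are collected in the Appendix.

Positive constants $c$ and $C$ may change from line to line. We write $\|\cdot\|$
for the norm of $\LL(0,1)$ and for Euclidean norms, and $\|x\|_1=\sum|x_i|$. Given an
orthonormal basis $\phi_1,\phi_2,\dots$ and $f=\sum\theta_j\phi_j$, put
\[
P_kf=\sum_{j\le k}\theta_j\phi_j,\qquad
|f|_*=\Bigl(\sum_{j\ge1}\theta_j^2j^{-2}\Bigr)^{1/2}.
\]
Besov bodies are the sets
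\[
\BB^s_{2\infty}(R)=\{f:\ \|f-P_kf\|\le R(k+1)^{-s}\ \text{for all integers }k\ge0\},
\qquad R>0.
\]

\section{Main definitions}\label{sec2}

\subsection{Tests and consistency}

Fix $0<r<1/2$, define $s$ by \eqref{s}, and let $k_n=\lfloor n^{r/s}\rfloor$. In the
\emph{white noise model} we observe $dY(t)=f(t)\,dt+n^{-1/2}dw(t)$ on $(0,1)$. In the
\emph{density model} we observe $n$ independent variables with density $1+f$ on
$(0,1)$. The hypothesis is $f=0$. The trigonometric basis is $\phi_1=1$,
$\phi_{2\nu}=\sqrt2\cos2\pi\nu t$, $\phi_{2\nu+1}=\sqrt2\sin2\pi\nu t$, and we call
$\nu$ the frequency. The tests of \cite{er18} reject for large values of the
following statistics.

\emph{Quadratic tests} (white noise, any fixed basis) use
$\sum_jv_{nj}(\int\phi_j\,dY)^2$. The weights $v_{nj}\in[0,1]$ decrease in $j$,
satisfy $v_{nj}\le C(k_n/j)^\lambda$ for some $\lambda>1$, and satisfy
$\liminf_nv_{n,\lceil ck_n\rceil}>0$ for each $c$. Up to normalization these are
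assumptions A1--A5 of \cite{er18}.

\emph{Kernel-based tests} (white noise, trigonometric basis) use the $\LL$-norm of the
periodic kernel estimator with bandwidth $1/m_n$. The kernel is bounded, even,
supported in $[-1,1]$, and has integral one.

\emph{$\chi^2$-tests} (density model, trigonometric basis) use Pearson's statistic
with $m_n$ equal cells.

\emph{Cram\'er--von Mises tests} (density model) use
$\int_0^1(\hat F_n(t)-t)^2dt$, where $\hat F_n$ is the empirical distribution
function. Here we take the basis $\phi_j=\sqrt2\cos\pi jt$ of the functions with zero
mean. In this basis $|f|_*=\pi\|\int_0^{\,\cdot}f\|$.

A sequence $f_n$ with $\|f_n\|\asymp n^{-r}$ is \emph{consistent} if, for each
$\alpha\in(0,1)$, the power at $f_n$ of the tests of asymptotic level $\alpha$ has
lower limit greater than $\alpha$. For kernel-based and $\chi^2$-tests the
requirement, as in \cite{er18}, is that for some $c$ this holds whenever
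$m_n\asymp k_n$ and $m_n>ck_n$. We use the tests only through the following result.

\begin{thm}[Ermakov \cite{er18}, Theorems 4.1, 5.1, 6.1 and 7.1]\label{te}
Let $\|f_n\|\asymp n^{-r}$. For quadratic, kernel-based and $\chi^2$-tests, $f_n$ is
consistent if and only if
$\liminf_n n^r\|P_{\lceil ck_n\rceil}f_n\|>0$ for some $c$. For Cram\'er--von Mises
tests, $f_n$ is consistent if and only if $\liminf_n n^{1/2}|f_n|_*>0$.
\end{thm}

\subsection{Admissible sets and their widths}

Throughout, $U$ is a closed bounded convex subset of $\LL(0,1)$ with $U=-U$. In the
density model we also require $1+f$ to be a density for every $f\in U$. The set $U$ is
\emph{admissible} for given tests if each sequence $f_n\in U$ with
$\|f_n\|\asymp n^{-r}$ is consistent. This is the consistency requirement in the
definition of maxisets in \cite{er18}.

The Kolmogorov widths of $U$ are
\[
d_k(U)=\inf_{\dim V\le k}\ \sup_{f\in U}\ \dist(f,V),
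\]
where $V$ runs over linear subspaces. If $U\subset\BB^\sigma_{2\infty}(R)$ in some
orthonormal basis, then $d_k(U)\le Rk^{-\sigma}$.

\section{Necessary and sufficient conditions of admissibility}\label{sec3}

\begin{thm}\label{tr}
A set $U$ is admissible for quadratic, kernel-based or $\chi^2$-tests if and only if
there is $C_0\ge1$ such that
\begin{equation}\tag{A}\label{A}
\|f\|\le C_0\bigl(\|P_kf\|+k^{-s}\bigr)\qquad\text{for all }f\in U,\ k\ge1.
\end{equation}
It is admissible for Cram\'er--von Mises tests if and only if there is $C_0\ge1$ such
that
\begin{equation}\tag{B}\label{B}
\|f\|\le C_0\bigl(k|f|_*+k^{-s}\bigr)\qquad\text{for all }f\in U,\ k\ge1.
\end{equation}
\end{thm}

For a given basis and a given $s$, \eqref{A} implies \eqref{B}. Using \eqref{B} with
$\lfloor k/(2C_0)\rfloor$ in place of $k$, and the bound
$|f|_*\le|P_kf|_*+\|f\|/k$, we obtain
\begin{equation}\label{B1}
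\|f\|\le C\bigl(k|P_kf|_*+k^{-s}\bigr),\qquad f\in U,\ k\ge1.
\end{equation}
Here and below, finitely many values of $k$ can be ignored because $U$ is bounded.

\begin{remark}
If $U$ is ortho-symmetric, it contains $f-P_kf$ together with $f$. Then \eqref{B1}
places $U$ in a body $\BB^s_{2\infty}(R)$, in agreement with \cite{er18}. Without any
symmetry no bound on widths is possible. The set $\{f:\|f\|\le\min(1,2\theta_1)\}$
satisfies \eqref{A} and is not compact (compare \cite[Remark 3]{jp}).
\end{remark}

\section{Quadratic, kernel-based and $\chi^2$-tests}\label{sec4}

In this section $s=r/(2-4r)$, so that $s=1/2$ corresponds to $r=1/3$.

\subsection{Widths of admissible sets}

For $\gamma>0$ and $k\ge2$ put
\[
w_\gamma(k)=\begin{cases}
k^{1/2-s}, & 1/3<r<1/2,\\
\exp\{-\gamma\sqrt{\log k}\}, & r=1/3,\\
(\log k)^{-s-\gamma}, & 0<r<1/3.
\end{cases}
\]

\begin{thm}\label{tq}
The following statements hold for quadratic, kernel-based and $\chi^2$-tests.

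{\sl i.} For each admissible set $U$ there are $\gamma>0$ and $C$ such that
$d_k(U)\le Cw_\gamma(k)$ for all $k\ge2$.

{\sl ii.} For each $\gamma>0$ there are an admissible set $U$ and $c>0$ such that
$d_k(U)\ge cw_\gamma(k)$ for all $k\ge2$.
\end{thm}

The sets in {\sl ii} are convex hulls of many functions with mutually orthogonal
high-frequency parts. These parts make the widths large. Each function also has
components at lower frequencies, chosen so that no linear combination can cancel them
while keeping a large norm. The proof of {\sl i} shows that, for $r\le1/3$, a fixed
fraction of the remaining energy must be spent on such components at each of a sequence
of scales. The number of scales below $k$ has order $\sqrt{\log k}$ if $r=1/3$, and
order $\log\log k$ if $r<1/3$. This explains the form of $w_\gamma$.

\subsection{Enlargements of Besov bodies}

In the next two theorems the tests are quadratic or kernel-based, so that there is no
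positivity constraint.

\begin{thm}\label{tb}
{\sl i.} If an admissible set $U$ contains a body $\BB^s_{2\infty}(R)$, then
$U\subset\BB^{\sigma_0}_{2\infty}(R')$ for some $\sigma_0>0$ and $R'$. Moreover,
$d_k(U)\le Ck^{-\sigma}$ with $\sigma=\max(\sigma_0,s-1/2)$.

{\sl ii.} For each $\sigma>0$ with $\sigma\ge s-1/2$ there is an admissible set
$U\supset\BB^s_{2\infty}(1)$ such that $d_k(U)\ge ck^{-\sigma}$ for all $k\ge1$.
\end{thm}

In particular, for $r\le1/3$ no admissible set contains both a Besov body
$\BB^s_{2\infty}(R)$ and a set from Theorem \ref{tq}\,{\sl ii}.

\begin{thm}\label{tm}
For each admissible set $U$ there is a function $f$ outside the linear span of $U$ such
that $\{u+tf:\ u\in U,\ |t|\le1\}$ is admissible.
\end{thm}

\subsection{Comparison with arbitrary tests}

\begin{thm}\label{ta}
Consider the white noise model with $1/3<r<1/2$. Suppose that, for some $C_1$ and some
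sequence of tests, the type I error probability plus the largest type II error
probability over $\{f\in U:\|f\|\ge C_1n^{-r}\}$ has upper limit less than one. Then
$d_k(U)\le Ck^{1/2-s}$ for all $k\ge1$.
\end{thm}

\section{Cram\'er--von Mises tests}\label{sec5}

Now $s=2r/(1-2r)$, and $s=1/2$ corresponds to $r=1/6$. For $k\ge2$ put
\[
w(k)=\begin{cases}
k^{1/2-s}, & 1/6<r<1/2,\\
(\log k)^{-3/4}, & r=1/6,\\
(\log k)^{-s}, & 0<r<1/6.
\end{cases}
\]

\begin{thm}\label{tc}
The following statements hold for Cram\'er--von Mises tests.

{\sl i.} For each admissible set $U$ there is $C$ such that $d_k(U)\le Cw(k)$ for all
$k\ge2$.

{\sl ii.} There are an admissible set $U$ and $c>0$ such that $d_k(U)\ge cw(k)$ for all
$k\ge2$.
\end{thm}

The difference from Theorem \ref{tq} comes from the factor $k/j$ that \eqref{B} gives to
$\theta_j$. It allows the low-frequency components to be much smaller than the
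high-frequency part whose presence they reveal.

\appendix
\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{tr}}

Assume \eqref{A} or \eqref{B}, and let $f_n\in U$, $\|f_n\|\asymp n^{-r}$. For
$k=\lceil ck_n\rceil$ with $c$ large we have $C_0k^{-s}\le\|f_n\|/2$. This gives the
corresponding condition of Theorem \ref{te}. In the case of \eqref{B} we use the identity
$r+r/s=1/2$.

Suppose that \eqref{A} fails. Then there are $g_i\in U$ and integers $l_i$ with
$\|g_i\|>i(\|P_{l_i}g_i\|+l_i^{-s})$. Since $U$ is bounded, $l_i\to\infty$. Put
\[
t_i=\min(i,l_i^{s/2}),\qquad n_i=\lceil(t_il_i^{-s})^{-1/r}\rceil,\qquad
f_{n_i}=n_i^{-r}g_i/\|g_i\|.
\]
Then $f_{n_i}\in U$, $n_i\to\infty$, $k_{n_i}=o(l_i)$ and
$n_i^r\|P_{l_i}f_{n_i}\|\le1/i$. Pass to a subsequence on which $n_i$ increases, and for
the remaining $n$ put $f_n=n^{-r}g_1$. By Theorem \ref{te}, this sequence is not
consistent. If \eqref{B} fails, the same construction gives
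$n_i^{1/2}|f_{n_i}|_*\le n_i^{r/s}/(il_i)\to0$. \qed

\subsection{Proof of the upper bounds in Theorems \ref{tq} and \ref{tc}}

Conditions \eqref{A} and \eqref{B} are preserved under dilations, with another constant.
So we assume that $U$ lies in the open unit ball. If $f=\sum x_ig_i$ with $g_i\in U$, then
$f\in\|x\|_1U$. Hence \eqref{A}, \eqref{B} and \eqref{B1} apply to such $f$ with $k^{-s}$
replaced by $k^{-s}\|x\|_1$.

\begin{lemma}\label{lent}
Assume \eqref{B}. Then $U$ is compact. There is $C$ such that, for $N\ge2$ and
$\varepsilon_N=C(\log N)^{-s}$,
\[
d_N(U)\le\varepsilon_N,\qquad d_{2N}(U)\le2d_N(U_N),\qquad\text{where }
U_N=\{f\in U:\|f\|\le\varepsilon_N\}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon\le1$, and consider an $\varepsilon$-separated subset of $U$ lying in a ball
of radius $2\varepsilon$. Apply \eqref{B1} to halves of the differences of its points, with
$k\asymp\varepsilon^{-1/s}$ so large that $Ck^{-s}\le\varepsilon/4$. It follows that the
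vectors $(k\theta_j/j)_{j\le k}$ of these points are $c\varepsilon$-separated. They lie in an
ellipsoid with semi-axes $2\varepsilon k/j\ge2\varepsilon$. By comparison of volumes, their
number is at most $\prod_{j\le k}(Ck/j)\le(Ce)^k$.

Multiplying these bounds over the radii $\varepsilon,2\varepsilon,4\varepsilon,\dots$, we get
an $\varepsilon$-net in $U$ with at most $\exp\{C\varepsilon^{-1/s}\}$ points. So $U$ is compact
and contains an $\varepsilon_N$-net $F$ with at most $N$ points. The span of $F$ gives the first
inequality. The inclusion $U\subset F+2U_N$ gives the second.
\end{proof}

This proves Theorem \ref{tc}\,{\sl i} for $s<1/2$. The next lemma is Auerbach's choice of a
system of maximal volume.

\begin{lemma}\label{lau}
Let $U$ be compact, let $W$ be a finite-dimensional subspace, and let
$d_{\dim W+M}(U)\ge\delta>0$. Then there are $g_1,\dots,g_M\in U$ and
$g_1',\dots,g_M'\in\LL(0,1)$ such that
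\[
\dist(g_i,W)\ge\delta,\qquad\langle g_i,g_j'\rangle=\mathbf 1_{\{i=j\}},\qquad
\|g_i'\|\le1/\delta.
\]
\end{lemma}

\begin{proof}
Choose $g_i\in U$ maximizing the volume of the parallelepiped spanned by their projections onto
$W^\perp$. The maximum is positive because $\delta>0$. Let $W_i$ be the span of $W$ and all $g_j$
with $j\ne i$. By maximality, $g_i$ is a point of $U$ farthest from $W_i$. Hence its projection
$u_i$ onto $W_i^\perp$ has norm at least $\delta$. Take $g_i'=u_i/\|u_i\|^2$.
\end{proof}

For such a system write $Gx=\sum x_ig_i$ and $G'x=\sum x_ig_i'$. Since
$\|x\|^2=\langle Gx,G'x\rangle$, every random vector $x$ satisfies
\begin{equation}\label{dual}
(\E\|x\|^2)^2\le\E\|Gx\|^2\ \E\|G'x\|^2 .
\end{equation}
Let $M=2k$, and let $x$ be a standard Gaussian vector in a $k$-dimensional subspace of $\R^M$.
Then $\E\|\sum x_ih_i\|^2\le\sum\|h_i\|^2$ for any vectors $h_i$. Therefore
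\begin{equation}\label{gauss}
(\E\|Gx\|^2)^{1/2}\ge\delta\sqrt M/2,\qquad(\E\|x\|_1^2)^{1/2}\le M .
\end{equation}

\begin{proof}[Proof of Theorems \ref{tq}\,{\sl i} and \ref{tc}\,{\sl i} for $s>1/2$]
Use Lemma \ref{lau} with $W=\{0\}$, $M=2k$ and $\delta=d_{2k}(U)$, which we may assume positive.
Choose the subspace in the kernel of $P_kG$. By \eqref{B1} and \eqref{gauss},
$\delta\sqrt M/2\le Ck^{-s}M$. Thus $d_{2k}(U)\le Ck^{1/2-s}$.
\end{proof}

\begin{lemma}\label{lit}
Assume \eqref{A} with $s\le1/2$. There are $q\in(0,1)$ and $C_2\ge1$, depending only on $C_0$ and
$s$, with the following property. If $k\ge1$ and $d_k(U)<\delta\le1$, then
\[
d_{k'}(U)<q\delta\qquad\text{for }k'=\lceil C_2(k/\delta^2)^{1/(2s)}\rceil .
\]
\end{lemma}

\begin{proof}
Fix $q<1$ such that $q/2-C_0\sqrt{1-q^2}\ge1/4$. Let $V$ be a subspace with $\dim V\le k$ and
$\dist(f,V)\le\delta$ for all $f\in U$. Suppose that $d_{3k+K}(U)\ge q\delta$ for some $K\ge1$. Let
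$W$ be the span of $V$ and $\phi_1,\dots,\phi_K$, and let $P_V$, $P_W$ be the orthogonal projections.
Apply Lemma \ref{lau} with $M=2k$ and with $q\delta$ in place of $\delta$. The vectors
$h_i=(P_W-P_V)g_i$ satisfy
\[
\|h_i\|^2=\dist^2(g_i,V)-\dist^2(g_i,W)\le(1-q^2)\delta^2 .
\]
Let $x$ be standard Gaussian in a $k$-dimensional subspace of the kernel of $P_VG$. Then
$\|P_KGx\|\le\|P_WGx\|=\|\sum x_ih_i\|$. By \eqref{A}, \eqref{gauss} and Minkowski's inequality,
\[
q\delta\sqrt M/2\le C_0\sqrt{1-q^2}\,\delta\sqrt M+C_0K^{-s}M .
\]
Hence $K^s\le4C_0\sqrt{2k}/\delta$. For any larger $K$ we therefore have $d_{3k+K}(U)<q\delta$. It
remains to note that $k\le(k/\delta^2)^{1/(2s)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tq}\,{\sl i} for $s\le1/2$]
Let $s=1/2$. Iterate Lemma \ref{lit}, starting from $l_0=1$ and $\delta=1$. We obtain integers $l_i$
with $d_{l_i}(U)<q^i$ and $l_{i+1}\le2C_2q^{-2i}l_i$. So $\log l_i\le Ci^2$, and the monotonicity of
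widths gives $d_k(U)\le C\exp\{-\gamma\sqrt{\log k}\}$.

Let $s<1/2$ and let $N$ be large. The set $U_N$ of Lemma \ref{lent} satisfies \eqref{A} with the same
$C_0$. Iterate Lemma \ref{lit} for $U_N$, starting from $l_0=1$ and $\delta=2\varepsilon_N$. We obtain
\[
d_{l_i}(U_N)<2q^i\varepsilon_N,\qquad\log l_{i+1}\le(2s)^{-1}\log l_i+C(i+\log\log N).
\]
Hence $\log l_i\le C(2s)^{-i}\log\log N$. Take the largest $i$ with $(2s)^{-i}\le\sqrt{\log N}$. Then
$l_i\le N$ and $q^i\le C(\log N)^{-\gamma}$, where $\gamma=\log q/(2\log 2s)>0$. By Lemma \ref{lent},
$d_{2N}(U)\le C(\log N)^{-s-\gamma}$.
\end{proof}

For Cram\'er--von Mises tests with $s=1/2$ we replace the Gaussian vector by a sparse one. The gain is
that $p$ functions chosen among $N^4$ can nearly cancel about $p\log N$ Fourier coefficients.

\begin{lemma}\label{lcr}
Assume \eqref{B} with $s=1/2$. For all large $N$,
\[
d_{N^4}(U)^3\le C\bigl(d_N(U)+N^{-1}\bigr)(\log N)^{-3/2}.
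\]
\end{lemma}

\begin{proof}
Put $M=N^4$, $\delta=d_M(U)$ and $D=d_N(U)+1/N$. We may assume $\delta>0$. Take the system of Lemma
\ref{lau} with $W=\{0\}$. Let $V$ be a subspace with $\dim V\le N$ and $\dist(f,V)\le D$ on $U$. Put
\[
z_i=g_i-P_Vg_i,\qquad\mu_j=M^{-1}\sum_{i=1}^M\langle z_i,\phi_j\rangle^2,
\qquad\text{so that }\sum_j\mu_j\le D^2 .
\]

\emph{Choice of a scale.} For each $j$, the sum of $\min(j/m,m/j)^2$ over all powers of two $m$ is at
most $3$. Hence there is a power of two $m\in[N^2,N^3]$ such that
\begin{equation}\label{scale}
\sum_j\mu_j\min(j/m,m/j)^2\le\Delta^2,\qquad\Delta^2=3D^2/\log N .
\end{equation}
Let $p=\lceil bm/\log N\rceil$, with a constant $b$ to be chosen below. For large $N$ we have
$p\le N^3$. Let $x\in\R^M$ be the sum of $p$ independent vectors, each uniform on the $2M$ signed
coordinate vectors. Then $\|x\|_1\le p$, and $x$ has mean zero and covariance $p/M$ times the identity.
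The variables $Y_j=j^{-1}\langle\sum x_iz_i,\phi_j\rangle$ satisfy $\E Y_j^2=p\mu_j/j^2$. Put
$h=\sqrt p\,\Delta/m$. By \eqref{scale},
\begin{equation}\label{tail}
\sum_{j>m}\E Y_j^2\le h^2 .
\end{equation}

\emph{Discretization.} Partition the ball of radius $p$ in $V$ into cells of diameter at most $h$. Since
$h\ge N^{-5}$ and $p\le N^3$, we need at most $\exp\{CN\log N\}$ cells. Let $Z=Z(x)$ consist of the cell
containing $P_VGx$ and the integers $\lfloor\sqrt m\,Y_j/h\rfloor$, $j\le m$.

An integer-valued variable $\zeta$ has Shannon entropy at most $C+\frac12\log(1+\E\zeta^2)$. We have
\[
\E(\sqrt m\,Y_j/h)^2=(m/j)^4u_j,\qquad u_j=m\mu_j(j/m)^2\Delta^{-2},
\]
and $\sum_{j\le m}u_j\le m$ by \eqref{scale}. Therefore the entropy of $Z$ is at most
\[
CN\log N+Cm+\sum_{j\le m}\bigl(2\log(m/j)+u_j/2\bigr)\le C_3m,
\]
where $C_3$ does not depend on $b$.

Let $x'$ be a conditionally independent copy of $x$ given $Z$, and put $f=G(x-x')$. The vector $x'$ has
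the same law as $x$, and $Z(x')=Z(x)$. So $|P_Vf|_*\le\|P_Vf\|\le h$, and for $j\le m$ the values of $Y_j$
at $x$ and $x'$ differ by at most $h/\sqrt m$. Together with \eqref{tail} this gives
\begin{equation}\label{small}
\E|f|_*^2\le Ch^2 .
\end{equation}

\emph{The norm of $f$.} Fix the value of $x$, and generate an independent vector $x''$ with the
unconditional law, term by term. Call a term bad if its coordinate lies in the support of $x$ or has already
been used. Given the past, this has probability at most $2p/M\le2/N$. If fewer than $p/4$ terms are bad, then
at least $p/2$ coordinates of $x-x''$ equal $\pm1$. Thus, for large $N$,
\[
\mathbf P(\|x-x''\|^2<p/2\mid x)\le2^p(2/N)^{p/4}\le N^{-p/5}\le e^{-bm/5}.
\]
By Markov's inequality, with probability at least $1/2$ the value $Z(x)$ has probability at least
$e^{-2C_3m}$. Given $x$, the law of $x'$ is that of $x''$ conditioned on $Z(x'')=Z(x)$. Take $b=10C_3+5$. For
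these $x$ we get $\mathbf P(\|x-x'\|^2<p/2\mid x)\le e^{-m}\le1/2$. Hence $\E\|x-x'\|^2\ge p/8$. Also
$\E\|G'(x-x')\|^2\le4p/\delta^2$. By \eqref{dual}, $(\E\|f\|^2)^{1/2}\ge\delta\sqrt p/16$.

Now \eqref{B} and \eqref{small} give, for every $k\ge1$,
\[
\delta\sqrt p/16\le Ck\sqrt p\,\Delta/m+2C_0k^{-1/2}p .
\]
Take $k=\lceil(64C_0)^2p/\delta^2\rceil$. The last term is then at most half of the left-hand side. So
$\delta^3\le Cp\Delta/m\le CD(\log N)^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tc}\,{\sl i} for $s=1/2$]
Put $u(N)=d_N(U)(\log N)^{3/4}$. By Lemma \ref{lcr}, $u(N^4)^3\le C(u(N)+1)$ for $N\ge N_0$. So $u$ is bounded
along the sequence $N_0^{4^i}$. By the monotonicity of widths it is bounded for all $N\ge2$.
\end{proof}

\subsection{Proof of the lower bounds in Theorems \ref{tq} and \ref{tc}}\label{sex}

We work in the trigonometric basis. For quadratic tests in another basis, the examples are transferred by the
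isometry that maps one basis to the other. Put
\[
\omega(m,N)=\bigl(m^{-1}\log(e+N/m)\bigr)^{1/2}.
\]
This function decreases in $m$. The next lemma is a known form of the results of \cite{ka,gg}. We derive it from
the following inequality of Liaw, Mehrabian, Plan and Vershynin \cite{lmpv}. If $\Xi$ is an $m\times N$ matrix of
independent symmetric signs, $\xi$ is standard Gaussian in $\R^N$, and $T\subset\R^N$ is bounded, then
\begin{equation}\label{dev}
\E\sup_{x\in T}\bigl|\,\|\Xi x\|-\sqrt m\,\|x\|\,\bigr|\le C\,\E\sup_{x\in T}|\langle\xi,x\rangle|
\end{equation}
with an absolute constant $C$.

\begin{lemma}\label{lmat}
There is an absolute constant $C_4$ such that, for all $m,N\ge1$, some $m\times N$ matrix $B$ with entries
$\pm m^{-1/2}$ satisfies
\[
\bigl|\,\|Bx\|-\|x\|\,\bigr|\le\tfrac12\|x\|+C_4\,\omega(m,N)\|x\|_1,\qquad x\in\R^N .
\]
\end{lemma}

\begin{proof}
Let $T$ be the set on which the right-hand side is at most one. Put $t=\tau\sqrt m\,\omega(m,N)$ with $\tau\ge2$.
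We have
\[
|\langle\xi,x\rangle|\le t\|x\|_1+\|x\|\Bigl(\sum_j(|\xi_j|-t)_+^2\Bigr)^{1/2},
\qquad\E(|\xi_j|-t)_+^2\le e^{-t^2/2}.
\]
Hence $\E\sup_T|\langle\xi,x\rangle|\le\sqrt m\,(\tau/C_4+2e^{1/2-\tau^2/4})$. Choose $\tau$, and then $C_4$, so
that the right-hand side of \eqref{dev} is less than $\sqrt m$. By homogeneity, some realization of $m^{-1/2}\Xi$
has the required property.
\end{proof}

The following lemma will make our examples uniformly bounded, as the density model requires.

\begin{lemma}\label{liso}
For any $2m-1$ consecutive positive frequencies there is a linear isometry $J$ of $\R^m$ into the real
trigonometric polynomials with these frequencies, such that $\sup_t|Jy(t)|\le C\sqrt m\max_l|y_l|$.
\end{lemma}

\begin{proof}
Let $\nu$ be the middle frequency. Put $\hat y_j=m^{-1/2}\sum_{l=1}^my_le^{-2\pi ijl/m}$ and
\[
Jy(t)=\sqrt2\,\operatorname{Re}\sum_{|j|<m}\cos\Bigl(\frac{\pi j}{2m}\Bigr)\hat y_j\,e^{2\pi i(\nu+j)t}.
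\]
The squared cosines sum to one over each residue class modulo $m$, so $J$ is an isometry. Summing by parts twice,
we get $|\sum_{|j|<m}\cos(\pi j/2m)e^{2\pi ijt}|\le C\min(m,m^{-1}t^{-2})$ for $|t|\le1/2$. The sum of this kernel's
absolute values over the points $t-l/m$, $1\le l\le m$, is therefore at most $Cm$. This gives the uniform bound.
\end{proof}

A \emph{chain} consists of an integer $N$ and blocks $i=0,\dots,I$. Block $i$ has a size $m_i\ge1$, a position
$\kappa_i\ge1$ and an amplitude $a_i>0$. We require that $m_i$ and $\kappa_i$ be nondecreasing and that $m_I\ge N$. Put
\[
A_i=\Bigl(\sum_{l=i}^Ia_l^2\Bigr)^{1/2},\qquad K_i=\kappa_iA_i/a_i,\qquad\omega_i=\omega(m_i,N).
\]

\begin{lemma}\label{lch}
Suppose that a countable family of chains satisfies the following conditions with a common constant $C$.

\smallskip
{\bf C1.} In each chain $A_0\le CK_0^{-s}$, and $A_i\omega_i\le CK_{i+1}^{-s}$ for $0\le i<I$.

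{\bf C2.} In each chain $\sum_ia_i\le C$.

{\bf C3.} For each $K\ge1$, the sum of $m_i$ over all blocks of all chains with $\kappa_i\le K$ is at most $CK$.

\smallskip\noindent
Then there is a closed convex center-symmetric set $U$ of functions with zero mean and $|f|\le1$ that satisfies
\eqref{B} in the cosine basis. For each chain and each $k\le N/2$ we have $d_k(U)\ge ca_I$, with a common $c>0$. If in
addition $A_i\le Ca_i$ for all blocks, then $U$ satisfies \eqref{A} in the trigonometric basis.
\end{lemma}

\begin{proof}
Give each block its own interval of $2\lceil m_i\rceil-1$ frequencies. By C3 there is an integer $\Lambda$ such that
these intervals can be chosen disjoint, with all blocks having $2^l\le\kappa_i<2^{l+1}$ placed in
$(\Lambda2^l,\Lambda2^{l+1}]$.

Fix a chain. For $i<I$ and $x\in\R^N$ put $S_ix=a_iJ_iB_ix$. Here $B_i$ is the $\lceil m_i\rceil\times N$ matrix of Lemma
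\ref{lmat}, and $J_i$ is the isometry of Lemma \ref{liso} for the frequencies of the block. Put
$S_Ix=a_I\sum_jx_j\psi_j$, where $\psi_1,\dots,\psi_N$ are distinct basis functions with frequencies in the last block.
Let $S=\sum_iS_i$. By considering coordinate vectors, and using Lemma \ref{liso} and C2, we get
\begin{equation}\label{col}
\|Sx\|\le A_0\|x\|_1,\qquad\sup_t|Sx(t)|\le C\|x\|_1 .
\end{equation}
For $i<I$, Lemma \ref{lmat} gives
\[
\Bigl\|\sum_{l>i}S_lx\Bigr\|\le A_i\bigl(\tfrac32\|x\|+C_4\omega_i\|x\|_1\bigr),\qquad
\|x\|\le2a_i^{-1}\|S_ix\|+2C_4\omega_i\|x\|_1 .
\]
By C1, it follows that
\begin{equation}\label{loc}
\Bigl\|\sum_{l>i}S_lx\Bigr\|\le3\frac{A_i}{a_i}\|S_ix\|+CK_{i+1}^{-s}\|x\|_1 .
\end{equation}

Let $k\ge1$. If $k<K_0$, then $\|Sx\|\le Ck^{-s}\|x\|_1$ by \eqref{col} and C1. Otherwise take the largest $i$ with
$K_i\le k$. Either $i=I$, or $K_{i+1}>k$ and \eqref{loc} applies. The blocks $0,\dots,i$ involve only basis functions with
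indices at most $C\kappa_i$. Hence
\[
\|Sx\|\le4\frac{A_i}{a_i}\|P_{C\kappa_i}Sx\|+Ck^{-s}\|x\|_1 .
\]
Since $\|P_{C\kappa_i}Sx\|\le C\kappa_i|Sx|_*$, in all cases
\begin{equation}\label{one}
\|Sx\|\le Ck|Sx|_*+Ck^{-s}\|x\|_1 .
\end{equation}
If $A_i\le Ca_i$ for all $i$, we also have
\begin{equation}\label{two}
\|Sx\|\le C\|P_{Ck}Sx\|+Ck^{-s}\|x\|_1 .
\end{equation}

Number the chains by $p$. Let $U_0$ be the closure of the set of finite sums $\sum_pS^{(p)}x^{(p)}$ with
$\sum_p\|x^{(p)}\|_1\le1$. Different chains use disjoint sets of basis functions. So the triangle inequality in $\ell_2$
over $p$ turns \eqref{one} into \eqref{B}, and \eqref{two} into \eqref{A}, both for $U_0$ in the trigonometric basis. If $f$
has zero mean, Parseval's identity for $\int_0^{\,\cdot}f$ shows that its trigonometric norm $|f|_*$ is at most
$\pi\|\int_0^{\,\cdot}f\|$. Hence \eqref{B} holds in the cosine basis too. By \eqref{col}, a suitable multiple $U=cU_0$ consists
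of functions with $|f|\le1$.

Finally, the projection of $U_0$ onto the span of $\psi_1,\dots,\psi_N$ contains all $a_I\psi_j$. For a subspace $V$ with
$\dim V\le k$ we have $\sum_j\dist^2(\psi_j,V)\ge N-k$. Projections do not increase widths, so
$d_k(U_0)\ge a_I(1-k/N)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{tq}\,{\sl ii} and \ref{tc}\,{\sl ii}]
We apply Lemma \ref{lch} and Theorem \ref{tr} to five families of chains, each indexed by $p=1,2,\dots$. In the first three
the amplitudes decrease geometrically. Then $A_i\asymp a_i$ and $K_i\asymp\kappa_i$, C2 follows from C1, and both \eqref{A} and
\eqref{B} are obtained. For a given $k$, the bound on $d_k(U)$ always comes from the first chain with $N\ge2k$.

\smallskip
\emph{Family 1: any $s$.} Let $\sigma>0$ and $\sigma\ge s-1/2$. Put $N=2^p$ and $I=\lfloor p/(1+\sigma/2)\rfloor$. With $t=I-i$,
put
\[
\kappa_i=2^{p-t},\qquad m_i=2^{-\sigma t/2}\kappa_i,\qquad a_i=2^{-\sigma p+\sigma t/2}.
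\]
For $0\le i\le I$,
\[
a_i\omega_i\le C\kappa_i^{-\sigma-1/2}\,2^{-\sigma t/4}\sqrt{1+t}\le C\kappa_i^{-s}.
\]
Since $\kappa_{i+1}=2\kappa_i$, and $m_0<2^{1+\sigma/2}$ implies $\omega_0\ge c$, this gives C1. The blocks with position $2^l$
have total size at most $2^l\sum_{t\ge0}2^{-\sigma t/2}$, which gives C3. We have $a_I=N^{-\sigma}$, so $d_k(U)\ge ck^{-\sigma}$.
The choice $\sigma=s-1/2$ proves both theorems for $s>1/2$.

\smallskip
In the other families $L=2^p$, $N=2^L$, and $I$ is the first index with $m_I\ge N$. Then $\omega_i\le C(L/m_i)^{1/2}$. The first
chain with $N\ge2k$ has $L\le2\log_2(2k)$. Let $\tau>0$ be small, depending on $\gamma$ and $s$.

\smallskip
\emph{Family 2: Theorem \ref{tq}, $s=1/2$.} Put
\[
m_i=2^{\tau i^2},\qquad\kappa_i=Lm_i,\qquad a_i=L^{-1}2^{-\tau i}.
\]
Then $a_0\le\kappa_0^{-1/2}$ and $a_i\omega_i\le CL^{-1/2}2^{-\tau i-\tau i^2/2}\le C\kappa_{i+1}^{-1/2}$, which gives C1. One
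chain contributes at most $CK/L$ to the sum in C3, and these bounds are summable over $p$. Since $I=\lceil\sqrt{L/\tau}\rceil$, we
have $a_I\ge cL^{-1}2^{-\sqrt{\tau L}}$. For small $\tau$ this yields $d_k(U)\ge c\exp\{-\gamma\sqrt{\log k}\}$.

\smallskip
\emph{Family 3: Theorem \ref{tq}, $s<1/2$.} Put $\rho=(2s)^{-1/2}>1$, $q_i=2^{\rho^i}$ and
\[
m_i=Lq_i,\qquad\kappa_i=Lq_{i+1},\qquad a_i=L^{-s}2^{-\tau i}.
\]
Then $a_0\le C\kappa_0^{-s}$ and $a_i\omega_i\le CL^{-s}q_i^{-1/2}=C\kappa_{i+1}^{-s}$, which gives C1. For a fixed $i$, all chains
together contribute at most $2Kq_i/q_{i+1}$ to the sum in C3, and these bounds are summable over $i$. Since $I\le1+\log_\rho L$, we
have $a_I\ge cL^{-s-\tau/\log_2\rho}$. For small $\tau$ this yields $d_k(U)\ge c(\log k)^{-s-\gamma}$.

\smallskip
\emph{Family 4: Theorem \ref{tc}, $s<1/2$.} Define $b>0$ by $1+2b=1/(2s)$, and put
\[
m_i=L2^i,\qquad\kappa_i=2^{bi}m_i,\qquad a_i=L^{-s}2^{-bi}\ \ (i<I),\qquad a_I=L^{-s}.
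\]
Then C2 holds, $A_i\asymp L^{-s}$, $K_i\le CL2^{i/(2s)}$ and $A_i\omega_i\le CL^{-s}2^{-i/2}$. This gives C1. For a fixed $i$, all
chains together contribute at most $2K2^{-bi}$ to the sum in C3. Hence $d_k(U)\ge c(\log k)^{-s}$.

\smallskip
\emph{Family 5: Theorem \ref{tc}, $s=1/2$.} Put
\[
m_i=L2^i,\qquad\kappa_i=\Bigl(\frac L{i+1}\Bigr)^{1/4}m_i,\qquad
a_i=L^{-1}(i+1)^{-1/4}\ \ (i<I),\qquad a_I=L^{-3/4}.
\]
Here $I=L-p\le L-1$. So $\sum a_i\le CL^{-1/4}$, $A_i\asymp L^{-3/4}$, $K_i\le CL^{3/2}2^i$ and
$A_i\omega_i\le CL^{-3/4}2^{-i/2}$. This gives C1 and C2.

To check C3, note that a chain has total size at most $2^{L+1}$. Hence the chains with $L<\log_2K$ together contribute at most
$CK$. In any chain, $\kappa_i\le K$ implies $i+1\le\log_2K$, and then $m_i\le K(L^{-1}\log_2K)^{1/4}$. The contribution of the
chain is at most twice this number. Summing over the chains with $L\ge\log_2K$, we again get at most $CK$. Thus
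$d_k(U)\ge c(\log k)^{-3/4}$.
\end{proof}

\subsection{Proof of Theorems \ref{tb}, \ref{tm} and \ref{ta}}

\begin{proof}[Proof of Theorem \ref{tb}\,{\sl i}]
By Theorem \ref{tr}, \eqref{A} holds. Put $q=(1-(2C_0)^{-2})^{1/2}\ge1/2$. Take an integer $Q$ with $Q^s\ge4C_0(1+2/R)$, so that
$Q^sq\ge1$. Let $b\ge1$ be an upper bound for the norms in $U$. We show by induction that each $f\in U$ satisfies
\begin{equation}\label{ind}
\|f-P_{Q^l}f\|\le bq^l,\qquad l=0,1,\dots
\end{equation}
The case $l=0$ is clear. Assume \eqref{ind} up to $l$, and put $k=Q^l$ and $h=f-P_kf$. If $Q^i\le j<Q^{i+1}$ with $i<l$, then
\[
(j+1)^s\|P_kf-P_jf\|\le Q^{(i+1)s}bq^i\le2bk^sq^l .
\]
The final bound also holds for $j=0$. So $P_kf\in\BB^s_{2\infty}(2bk^sq^l)$, and therefore $h\in(1+2/R)bk^sq^l\,U$. Condition
\eqref{A} with $Qk$ in place of $k$ gives
\[
\|h\|\le C_0\|P_{Qk}h\|+bq^l/4 .
\]
If $\|h\|\le bq^l/2$, then \eqref{ind} holds for $l+1$ because $q\ge1/2$. Otherwise $\|P_{Qk}h\|\ge\|h\|/(2C_0)$, and so
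$\|f-P_{Qk}f\|\le q\|h\|\le bq^{l+1}$.

This proves \eqref{ind}, and hence the inclusion with $\sigma_0=\log(1/q)/\log Q$. The bound on widths follows from the inclusion
and from Theorem \ref{tq}\,{\sl i}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tb}\,{\sl ii}]
Take the set $U_0$ built in subsection \ref{sex} from Family 1, and put $U=U_0+\BB^s_{2\infty}(1)$. It is a sum of compact sets, and
$d_k(U)\ge d_k(U_0)\ge ck^{-\sigma}$. Let $\Pi_l$ be the projection onto the frequencies in $(\Lambda2^l,\Lambda2^{l+1}]$. The blocks
of one chain lie in consecutive ranges of this form, one block in each. Use \eqref{loc} for the chains that have a block with $i<I$
in range $l$. Use \eqref{col} and C1 for the chains that start above this range. Summing over the chains, we get
\begin{equation}\label{band}
\Bigl\|\sum_{j>l}\Pi_jf\Bigr\|\le C\|\Pi_lf\|+C2^{-ls},\qquad f\in U_0,\ l\ge0.
\end{equation}
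For an element of $\BB^s_{2\infty}(1)$, both norms in \eqref{band} are at most $C2^{-ls}$. So \eqref{band} holds on $U$ with a larger
constant. This gives \eqref{A} for $k=4\Lambda2^l+1$, and hence for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm}]
Let $X$ be the linear span of $U$, with the norm $\|\cdot\|_U$ whose unit ball is $U$. Every bounded finite-dimensional set satisfies
\eqref{A}, so we may assume that $\dim X=\infty$. Then $X$ has nonzero elements in the kernel of each $P_k$. By \eqref{A}, the ratio
$\|g\|/\|g\|_U$ takes arbitrarily small values on $X$.

Put $c=1/(4C_0+4)$. Choose $f_1,f_2,\dots\in X$ successively, with $\|f_j\|_U=4^j$. The sum $F_j=f_1+\dots+f_j$ satisfies
$\frac23\,4^j\le\|F_j\|_U\le\frac43\,4^j$. Since $U$ is closed, $\eta_j=\dist(F_j,4^{j-1}U)>0$. At each step we also require that
$\|f_l\|\le c2^{j-l}\eta_j$ for all $j<l$. Then $F_j$ converges in $\LL(0,1)$ to a function $f$, and $\|f-F_j\|\le c\eta_j$.

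Let $g\in X$, and take the least $j\ge1$ with $\|g\|_U\le4^{j-1}$. Then $\|f-g\|\ge(1-c)\eta_j>0$, so $f\notin X$. Moreover,
\[
\|f-F_j\|\le2c\|f-g\|,\qquad\|F_j-g\|_U\le32(1+\|g\|_U).
\]
Apply \eqref{A} to $F_j-g$. Since $2c(1+C_0)=1/2$, we obtain
\[
\|f-g\|\le2C_0\|P_k(f-g)\|+64C_0k^{-s}(1+\|g\|_U).
\]
Take $g=-u/t$ with $u\in U$ and $0<|t|\le1$, and multiply by $|t|$. This gives \eqref{A} for the enlarged set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ta}]
We first use the standard second moment bound (see \cite{is}). Let $n=\lfloor(bk)^{1/(2-4r)}\rfloor$ with a small $b>0$, and let
$\rho=C_1n^{-r}\asymp k^{-s}$. Suppose that $U$ contains a $k$-dimensional ball of radius $\rho$ centered at zero. Take the uniform
prior on the vertices of a cube inscribed in this ball. Under the hypothesis, the second moment of the likelihood ratio is
\[
\cosh^k(n\rho^2/k)\le\exp\{n^2\rho^4/(2k)\}\le\exp\{C_1^4b/2\}.
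\]
So the sum of the error probabilities of any test is at least $1-(\exp\{C_1^4b/2\}-1)^{1/2}$. For small $b$ and all large $k$ this
contradicts the assumption. Hence $U$ contains no such ball.

The set $U$ is compact by \cite[Theorem 3.1]{er18}, quoted in the Introduction. Use Lemma \ref{lau} with $W=\{0\}$, $M=2k$ and
$\delta=d_{2k}(U)$, assumed positive. The squared singular values of $G'$ sum to at most $2k/\delta^2$. So
$\|G'x\|\le\sqrt2\,\|x\|/\delta$ on some $k$-dimensional subspace. Since $\|x\|^2=\langle Gx,G'x\rangle$, we have
$\|Gx\|\ge\delta\|x\|/\sqrt2$ on this subspace. Also $Gx\in U$ whenever $\|x\|\le(2k)^{-1/2}$. Thus $U$ contains a $k$-dimensional ball
of radius $\delta/(2\sqrt k)$ centered at zero. It follows that $d_{2k}(U)\le2\sqrt k\,\rho\le Ck^{1/2-s}$.
\end{proof}

\end{document}
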